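# How Much Oversampling Does Linear Thompson Sampling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard frequentist analysis of linear Thompson sampling (TS) multiplies the posterior variance by a factor of order $d\log T$, so that each sample is optimistic with constant probability. Abeille and Lazaric asked whether this oversampling is needed, and whether without the factor $d$ the probability of optimism would still tend to a constant. We prove that it does, for every compact arm set and every parameter, and more generally for i.i.d. arm sets. A dimension-free variance inflation growing slightly faster than $\log\log t$ suffices, and the regret is then asymptotically $\widetilde O(d\sqrt T)$. For a constant inflation $\tau$ we find a phase transition. If $\tau>d/2$ the regret is $\widetilde O(\sqrt T)$, even when arms are optimized only to accuracy $\widetilde O(t^{-1/2})$. At that accuracy, every $\tau<(d-2)/4$ can give linear regret. The upper bounds rest on a new self-normalized inequality that exploits the geometry of the arm set. It also shows that OFUL remains valid with squared radius of order $d\log(d\log t)$ instead of $d\log t$.

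## 1. Introduction

In a stochastic linear bandit, a learner repeatedly selects a vector in $\mathbb R^d$ and observes its inner product with an unknown parameter, corrupted by noise. Optimistic algorithms explore by playing the best arm for the most favorable parameter in a confidence ellipsoid. Thompson sampling (Thompson, 1933) plays the best arm for a random parameter, and so needs only one linear optimization per step.

The Bayesian version of TS has Bayesian regret $\widetilde O(d\sqrt T)$ (Russo and Van Roy, 2014). The standard guarantees for a fixed parameter concern a version that *oversamples*: its variance is inflated by the squared confidence radius, of order $d\log T$, and its regret is $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017).

Abeille and Lazaric end their paper with two questions. Is oversampling needed for $\sqrt T$ regret? And if the sampling ellipsoid exceeds the confidence ellipsoid by only a constant factor, does the probability of optimism, which may start exponentially small, tend to a constant?

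**Related literature.** Hamidi and Bayati (2020) show that uninflated TS can suffer linear regret for a time exponential in $d$. This leaves the long-run behavior open. Inflation is unnecessary on smooth and strongly convex arm sets (Abeille, Janz and Pike-Burke, 2025), and Ben Yahmed et al. (2026) use the same curvature to analyze LinUCB without valid confidence sets. Jaiswal et al. (2026) interpret inflation as tempering. Under regularity conditions on the Bayesian model, they obtain bounds governed by the ratio of $d$ to the inflation.

On arbitrary fixed arm sets, modified samplers attain the minimax rate, up to logarithms by tilting the posterior (Zhang, 2022) and up to constants by freezing the sampling mean and restarting (Gopalan, 2026). Phased elimination also attains it (Wang, 2026). We keep the original algorithm and vary only its scale.

The radius $\sqrt{d\log t}$ comes from Abbasi-Yadkori et al. (2011). It cannot be improved for general adaptive designs (Lai and Wei, 1982; Lattimore, 2023). Whitehouse et al. (2023) replace $\log t$ by the logarithm of the condition number plus an iterated logarithm, but bandit designs typically have polynomial condition numbers. Finer results rely on the design being asymptotically deterministic. This is known for particular arm sets (Fan et al., 2025; Liu et al., 2026; Yan and Zhong, 2026). We need neither curvature nor such stability.

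**Contributions.** **1)** We prove a self-normalized inequality, valid for every policy, in which the number of steps is replaced by the cumulative squared regret and squared sensitivity of the optimal value (Theorem 2). **2)** We answer the second question affirmatively. With a slowly growing, dimension-free inflation, the probability of optimism is eventually at least $1/2-o(1)$ on every instance. The required growth rate, faster than $\log\log t$, is sharp (Corollary 1). **3)** For the first question, we show that any constant inflation above $d/2$ gives $\widetilde O(\sqrt T)$ regret (Corollary 2). If vanishing optimization errors are allowed, the order $d$ is necessary even for sublinear regret (Theorem 3). **4)** We bound the Hausdorff dimension of the parameters on which a smaller inflation can fail (Theorem 4), and we shrink the confidence radius of OFUL (Theorem 5).

## 2. Preliminaries

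**The setting.** At step $t$ the learner sees an arm set $\mathcal X_t$, selects $x_t\in\mathcal X_t$ and observes $y_t=x_t^\top\theta^\star+\xi_t$. Let
$$J_t(\theta)=\max_{x\in\mathcal X_t}x^\top\theta,\qquad \Delta_t(x)=J_t(\theta^\star)-x^\top\theta^\star,\qquad r_t=\Delta_t(x_t).$$
The regret is $R(T)=\sum_{t\le T}r_t$. The $\sigma$-field $\mathcal F_t$ contains everything that precedes the arrival of $\mathcal X_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Notations.** We write $\|x\|_M^2=x^\top Mx$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Unless stated otherwise, $C$ is an absolute constant whose value may change.

**Assumption 1 (Arm sets).** The $\mathcal X_t$ are identically distributed, nonempty, compact subsets of the unit ball, and $\mathcal X_t$ is independent of $\mathcal F_t$.

A fixed arm set is a special case. The learner need not know the distribution.

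**Assumption 2 (Parameter).** $\|\theta^\star\|\le1$.

**Assumption 3 (Noise).** Given $\mathcal F_t$, $\mathcal X_t$, $x_t$ and the learner's randomization at step $t$, the noise $\xi_t$ is centered and $1$-subgaussian.

**Technical tools.** Define
$$V_t=I+\sum_{s<t}x_sx_s^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{s<t}x_sy_s,\qquad M_t=\sum_{s<t}x_s\xi_s .$$
The *error* and the *width* are
$$b_t=\|\widehat\theta_t-\theta^\star\|_{V_t}\le1+\|M_t\|_{V_t^{-1}},\qquad w_t=\|x_t\|_{V_t^{-1}}\le 1.$$

**Proposition 1** (Abbasi-Yadkori et al., 2011, Theorem 1). *For a deterministic $G\succeq0$, with probability at least $1-\delta$, for all $t$,*
$$\|M_t\|^2_{(V_t+G)^{-1}}\le\log\frac{\det(V_t+G)}{\det(I+G)}+2\log\frac1\delta .$$

**Proposition 2.** *For $n\le t$, $\ \sum_{s=n}^{t-1}w_s^2\le2\log(\det V_t/\det V_n)\le2d\log t$.*

This is the elliptical potential lemma. It follows from $\det V_{s+1}=(1+w_s^2)\det V_s$.

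**Proposition 3.** *Let $Y_s\in[0,1]$ be $\mathcal F_{s+1}$-measurable and fix $n$. Each of the following holds for all $t\ge n$ with probability at least $1-\delta$:*
$$\sum_{s=n}^tY_s\le2\sum_{s=n}^t\mathbb E_sY_s+\log\frac1\delta,\qquad \sum_{s=n}^t\mathbb E_sY_s\le2\sum_{s=n}^tY_s+2\log\frac1\delta .$$

Both follow from Ville's inequality, since $\mathbb E_se^{Y_s}\le e^{2\mathbb E_sY_s}$ and $\mathbb E_se^{-Y_s}\le e^{-\mathbb E_sY_s/2}$.

## 3. Linear Thompson Sampling

The algorithm is specified by deterministic scales $\sigma_t>0$ and an accuracy parameter $a\ge0$. At step $t$:

1. Draw an independent $\eta_t\sim\mathcal N(0,I)$ and set $\widetilde\theta_t=\widehat\theta_t+\sigma_tV_t^{-1/2}\eta_t$.
2. Play an arm $x_t\in\mathcal X_t$ such that
$$x_t^\top\widetilde\theta_t\ge J_t(\widetilde\theta_t)-\omega_t,\qquad \omega_t=\frac{a\log(et)}{\sqrt t}. \tag{1}$$

We call $\sigma_t^2$ the *inflation*. The Bayesian algorithm has $\sigma_t=1$, while Abeille and Lazaric take $\sigma_t$ equal to the confidence radius.

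Exact maximization is the case $a=0$. For $a>0$, the *solver* that selects an arm satisfying (1) may use the past observations. Its errors sum to $O(a\sqrt T\log T)$.

The probability of optimism is
$$p_t=\mathbb P\big(J_t(\widetilde\theta_t)\ge J_t(\theta^\star)\mid\mathcal F_t,\mathcal X_t\big).$$

## 4. Sketch of the proof

This section is informal. Take a fixed arm set and a constant inflation $\tau$, and ignore factors polynomial in $d$ and $\log t$.

If the error is at most $B$, a sample is optimistic with probability about $q=e^{-B^2/(2\tau)}$ or more, and the regret is at most about $\sqrt{T/q}$. The usual bound $B^2\approx d\log T$ therefore gives only $T^{1/2+d/(4\tau)}$. We improve it in three steps.

*Step 1 (sensitivity and design).* Abeille and Lazaric observed that what matters is the variation of $J$ over the ellipsoid defined by $V_t$. Call this variation $D_t$. Every arm $x$ has width at most $D_t+\Delta(x)$. Among ellipsoids with this property, the one of largest volume contains all the others up to a factor $d$. Hence $V_t$ dominates a matrix that depends on the data only through the number $D_t$. In the other direction, $V_t$ exceeds that matrix by at most a factor $K\approx\sum_{s<t}(D_s^2+r_s^2)$. Using the matrix as $G$ in Proposition 1 gives $b_t^2\lesssim d\log K$.

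*Step 2 (optimism controls sensitivity).* When $D_t$ is large, TS plays an arm of large width with probability at least $q$. Proposition 2 limits how often this can happen, and gives $K\lesssim1/q$.

*Step 3 (closing the loop).* An error bound $B$ up to step $t-1$ thus implies
$$b_t^2\le\frac d{2\tau}B^2+\text{lower-order terms}.$$
For $\tau>d/2$ this is a contraction, so the error never grows large.

## 5. Formal Proof

**Theorem 1.** *Let $\tau>d/2$, $\kappa=1-d/(2\tau)$ and $0<\nu<\kappa$. Suppose that $\sigma_t^2\ge\tau$ for $t\ge t_0$ and $\sigma_t\le\bar\sigma$ for $t\le T$, where $t_0,\bar\sigma\ge1$. Set*
$$L=\log\big(e\,d\,t_0\,\bar\sigma\,(1+a)\log(eT)\big),\qquad B^2=C_1dL+\frac2\nu\log\frac1\delta,\qquad q=\Phi\Big(-\frac{1+B}{\sqrt\tau}\Big),$$
*where $C_1$ is a sufficiently large constant depending only on $\kappa-\nu$. Under Assumptions 1–3, with probability at least $1-\delta$, we have $b_t\le B$ for $t\le T$, $\ p_t\ge q$ for $t_0\le t\le T$, and*
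$$R(T)\le C\Big(t_0+a\sqrt T\log(eT)+B\big(B+\bar\sigma\sqrt d\big)\sqrt{T/q}\Big). \tag{2}$$

**Corollary 1 (Optimism in the long run).** *Let $\sigma_t$ be nondecreasing, with $\sigma_t=O(\log t)$ and $\sigma_t^2/\log\log t\to\infty$. Almost surely,*
$$\limsup_{t\to\infty}\frac{b_t^2}{\log\log t}\le Cd,\qquad \liminf_{t\to\infty}p_t\ge\frac12,$$
*and, if $a=0$,*
$$\limsup_{T\to\infty}\frac{R(T)}{\sigma_T\,d\sqrt{T\log\log T}}\le C .$$

A sampling radius $\sigma_t\sqrt d$ proportional to the confidence radius corresponds to $\sigma_t^2\asymp\log t$, which is covered.

The condition $\sigma_t^2/\log\log t\to\infty$ cannot be replaced by $\sigma_t^2\asymp\log\log t$. For $d=1$, $\mathcal X_t=\{1\}$, $\theta^\star=0$ and standard Gaussian noise, we have $p_t=\Phi(M_t/(\sigma_t\sqrt t))$. If $\sigma_t^2=O(\log\log t)$, the law of the iterated logarithm gives $\liminf p_t<1/2$.

**Corollary 2 (Constant inflation).** *Let $\sigma_t^2=\tau$ for all $t$.*

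1. *If $\tau>d/2$, then almost surely $R(T)=O(\sqrt T\log^cT)$ for some $c=c(d,\tau)$.*
2. *If $\tau>(d+1)/2$, then $\mathbb ER(T)\le C'\sqrt T\log^c(eT)$ for all $T$, where $C'$ and $c$ depend only on $d,\tau,a$.*
3. *If $a=0$ and $\tau=8dL_0$ with $L_0=\log(ed\log(eT))$, then $\mathbb ER(T)\le CL_0\,d^{3/2}\sqrt T$.*

Some restriction such as Assumption 1 is essential for the last bound. With arbitrary changing arm sets, every algorithm suffers regret of order $\sqrt{T\log T}$ in the worst case (Li et al., 2019).

### Step 1 (Sensitivity and design)

**Definition 1.** For $0\preceq\Sigma\preceq I$, let
$$\varepsilon_t(\Sigma)=\max_{\|h\|\le1}J_t(\theta^\star+\Sigma^{1/2}h)-J_t(\theta^\star)=\max_{x\in\mathcal X_t}\big(\|x\|_\Sigma-\Delta_t(x)\big)\in[0,1].$$
The *sensitivity* is $D(\Sigma)=(\mathbb E\,\varepsilon_1(\Sigma)^2)^{1/2}$. We write
$$\varepsilon_t=\varepsilon_t(V_t^{-1}),\qquad D_t=D(V_t^{-1}),\qquad K_t=d+\sum_{s<t}(D_s^2+r_s^2).$$

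The sequence $D_t$ is nonincreasing, and $\mathbb E_t\varepsilon_t^2=D_t^2$ by Assumption 1.

The next lemma adapts the extremal-volume argument of John (1948). Related gap-weighted designs are used to construct exploration policies, for instance by Zhu et al. (2022). Here the ellipsoid depends on $\theta^\star$ and appears only in the analysis.

**Lemma 1.** *For $\epsilon\in(0,1]$, let $\mathcal S_\epsilon=\{0\preceq\Sigma\preceq I:D(\Sigma)\le\epsilon\}$. There is a positive definite $\Sigma^\epsilon\in\mathcal S_\epsilon$ such that $\Sigma\preceq d^2\Sigma^\epsilon$ for all $\Sigma\in\mathcal S_\epsilon$.*

*Proof.* The set $\mathcal S_\epsilon$ is compact and contains $\epsilon^2I$. Let $\Sigma^\epsilon$ maximize the determinant on it, and put $P=(\Sigma^\epsilon)^{1/2}$. For $\Sigma\in\mathcal S_\epsilon$ and $\lambda\in[0,1]$, define
$$A=(P^{-1}\Sigma P^{-1})^{1/2},\qquad \Sigma(\lambda)=P\big((1-\lambda)I+\lambda A\big)^2P .$$
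The triangle inequality gives $\|x\|_{\Sigma(\lambda)}\le(1-\lambda)\|x\|_{\Sigma^\epsilon}+\lambda\|x\|_\Sigma$. Hence $\Sigma(\lambda)\preceq I$ and, by Minkowski's inequality, $D(\Sigma(\lambda))\le\epsilon$.

Maximality now gives $\det((1-\lambda)I+\lambda A)\le1$. Differentiating at $\lambda=0$ yields $\operatorname{tr}A\le d$, so $A^2\preceq d^2I$. ∎

**Theorem 2.** *Under Assumptions 1–3, consider any policy. Fix $\rho\in(0,1]$ and put*
$$\ell_t=\log\frac{2(2+\log t)^2}\delta,\qquad \Lambda_t=d\log\big(33d(K_t+\ell_t)\big).$$
*With probability at least $1-\delta$, for all $t$,*
$$\|M_t\|_{V_t^{-1}}^2\le(1+\rho)\Big(\Lambda_t+d\log\frac2\rho+2\ell_t\Big), \tag{3}$$
$$\sum_{s=n}^{t-1}w_s^2\le2\Lambda_t\qquad\text{whenever }n\le t\le2n. \tag{4}$$

*Proof.* For $j\ge0$, let $\Sigma_j$ be the matrix of Lemma 1 for $\epsilon=2^{-j}$. Put $G_j=(d^2\Sigma_j)^{-1}$ and $\delta_j=\delta/(2(j+1)(j+2))$. These matrices are deterministic.

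Apply Proposition 1 with $G=\rho G_j$, and the first inequality of Proposition 3 with $Y_s=\varepsilon_s(\Sigma_j)^2$, each at level $\delta_j$. All these bounds hold together with probability at least $1-\delta$.

Fix $n\le t\le2n$, and let $j$ be the largest integer with $2^{-j}\ge\max(D_n,n^{-1/2})$. Then $0\le j\le\log n$, so $\log(1/\delta_j)\le\ell_t$. Lemma 1 gives $G_j\preceq V_n$. Since $D_s$ is nonincreasing,
$$t\,4^{-j}\le8\max(nD_n^2,1)\le8\Big(1+\sum_{s<n}D_s^2\Big).$$
Definition 1 gives $\|x_s\|_{\Sigma_j}\le\varepsilon_s(\Sigma_j)+r_s$. Therefore
$$\operatorname{tr}(\Sigma_jV_t)\le d+2\sum_{s<t}\big(\varepsilon_s(\Sigma_j)^2+r_s^2\big)\le d+4t\,4^{-j}+2\ell_t+2\sum_{s<t}r_s^2\le33(K_t+\ell_t).$$
The arithmetic-geometric mean inequality yields
$$\log\frac{\det V_t}{\det G_j}\le d\log\big(d\operatorname{tr}(\Sigma_jV_t)\big)\le\Lambda_t .$$
Since $G_j\preceq V_n$, Proposition 2 gives (4).

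For (3), take $n=t$. Then $V_t+\rho G_j\preceq(1+\rho)V_t$, so
$$\frac{\|M_t\|^2_{V_t^{-1}}}{1+\rho}\le\|M_t\|^2_{(V_t+\rho G_j)^{-1}}\le\log\frac{\det((1+\rho)V_t)}{\det(\rho G_j)}+2\ell_t\le\Lambda_t+d\log\frac2\rho+2\ell_t .\qquad∎$$

### Step 2 (Optimism controls sensitivity)

The following lemma uses the device of Abeille and Lazaric of conditioning on an optimistic sample. Put
$$q_t=\Phi\Big(-\frac{1+b_t}{\sigma_t}\Big),\qquad \Gamma_t=1+b_t+\sigma_t\sqrt d,\qquad \zeta_t=b_t+\sigma_t\|\eta_t\| .$$

**Lemma 2.** *For TS, we have $p_t\ge q_t$ and*
$$D_t\le\omega_t+2\Gamma_t\sqrt{\mathbb E_tw_t^2/q_t}, \tag{5}$$
$$\mathbb E_tr_t\le2\omega_t+3\Gamma_t\sqrt{\mathbb E_tw_t^2/q_t}, \tag{6}$$
$$r_t\le\omega_t+\zeta_t(w_t+\varepsilon_t). \tag{7}$$

*Proof.* Condition on $\mathcal F_t$ and $\mathcal X_t$, and drop the index $t$ except in $x_t$. Since $\|\widetilde\theta-\theta^\star\|_V\le\zeta$, (1) gives
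$$0\le r\le J(\theta^\star)-J(\widetilde\theta)+\omega+\zeta w. \tag{8}$$
An optimal arm has width at most $\varepsilon$, so $J(\theta^\star)-J(\widetilde\theta)\le\zeta\varepsilon$. This proves (7).

Let $x$ attain the maximum defining $\varepsilon$, and write $V^{-1/2}x=\|x\|_{V^{-1}}u$ with $\|u\|=1$. Put $z=(1+b)/\sigma$. The event $H=\{u^\top\eta\ge z\}$ has probability $q$. On $H$,
$$J(\widetilde\theta)\ge x^\top\theta^\star+\|x\|_{V^{-1}}=J(\theta^\star)+\varepsilon,$$
so $p\ge q$.

On $H$, (8) gives $\varepsilon\le\omega+\zeta w$. Also on $H$,
$$J(\theta^\star)-J(\widehat\theta)\le J(\widetilde\theta)-x_t^\top\widehat\theta\le\omega+\zeta w .$$
The Mills ratio bound $\varphi(z)/\Phi(-z)\le z+1/z$ gives $\mathbb E[\|\eta\|^2\mid H]\le d+1+z^2$. Thus $\mathbb E[\zeta^2\mid H]\le4\Gamma^2$. Averaging over $H$ and using Cauchy–Schwarz,
$$\max\big\{\varepsilon,\ J(\theta^\star)-J(\widehat\theta)\big\}\le\omega+2\Gamma\sqrt{\mathbb Ew^2/q}. \tag{9}$$
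Taking the $L^2$ norm over $\mathcal X_t$ proves (5).

Finally, $\mathbb EJ(\widetilde\theta)\ge J(\widehat\theta)$ by convexity, and $\mathbb E[\zeta w]\le\Gamma\sqrt{\mathbb Ew^2}$. Combine these with (8) and (9), then average over $\mathcal X_t$, to obtain (6). ∎

### Step 3 (Closing the loop)

*Proof of Theorem 1.* Choose $\rho\in(0,1]$, depending only on $\kappa-\nu$, such that $(1+\rho)(1-\kappa+\nu)<1$. Let $\delta'=\delta/(10\log(eT))$. We work on the intersection of the following events, each taken at level $\delta'$:

- the conclusion of Theorem 2;
- the Gaussian bound $\max_{t\le T}\|\eta_t\|\le\sqrt d+\sqrt{2\log(T/\delta')}$;
- the first inequality of Proposition 3, with $n=1$, for $\varepsilon_s^2$ and for $r_s/2$;
- the second inequality of Proposition 3 for $w_s^2$, for each power of two $n\le T$.

There are at most $5+\log_2T$ events, so the intersection has probability at least $1-\delta$.

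Write $\Pi$ for any quantity bounded by $(e^LB)^C$. This covers $d$, $t_0$, $\bar\sigma$, $\log T$, $\sum_{t\le T}\omega_t^2$ and $\log(1/\delta')\le CB^2$.

We show $b_t\le B$ for $t\le T+1$ by induction. Suppose it holds for all $s<t$. Then $\Gamma_s,\zeta_s\le\Pi$ for $s<t$, and $q_s\ge q$ for $t_0\le s<t$. Propositions 2 and 3 give $\sum_{s<t}(w_s^2+\mathbb E_sw_s^2)\le\Pi$.

By (5), and since $D_s\le1$ for $s<t_0$, we obtain $\sum_{s<t}D_s^2\le\Pi/q$. Proposition 3 gives the same bound for $\sum_{s<t}\varepsilon_s^2$, and (7) then gives it for $\sum_{s<t}r_s^2$. Since $\Phi(-z)\ge\varphi(z)/(1+z)$ for $z\ge0$,
$$K_t+\ell_t\le\frac\Pi q\le\Pi\exp\frac{(1+B)^2}{2\tau}. \tag{10}$$
Also $2\ell_t\le\nu B^2+CL$. Hence the right side of (3) is at most
$$(1+\rho)\Big((1-\kappa)(1+B)^2+\nu B^2+Cd(L+\log B)+d\log\frac2\rho\Big). \tag{11}$$

We have $d\le dL\le B^2/C_1$ and $d\log B\le dL+B\sqrt d$. The last two terms of (11) are therefore an arbitrarily small fraction of $B^2$ when $C_1$ is large. By the choice of $\rho$, (11) is at most $(B-1)^2$ for a suitable $C_1$. Thus $b_t\le B$, which completes the induction. The same estimate shows that $\Lambda_{T+1}\le B^2$, and Lemma 2 gives $p_t\ge q$ for $t_0\le t\le T$.

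For the regret, split $\{1,\dots,T\}$ into blocks $[n,2n)$ with $n$ a power of two. By (4) and Proposition 3, the sum of $\mathbb E_sw_s^2$ over each block is at most $CB^2$. Cauchy–Schwarz on each block gives
$$\sum_{s\le T}\sqrt{\mathbb E_sw_s^2}\le CB\sqrt T. \tag{12}$$
Moreover, for every $t\le T$,
$$R(t)\le2\sum_{s\le t}\mathbb E_sr_s+CB^2. \tag{13}$$
Use $r_s\le2$ for $s<t_0$, and (6) and (12) for the remaining steps. This gives (2). ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\tau=d$, $\nu=1/4$, $T=2^j$ and $\delta=j^{-2}$. For large $j$ we have $B^2\le Cd\log\log T$. By Borel–Cantelli, the event used in the proof occurs for all large $j$.

This gives the bound on $b_t$. Hence $b_t/\sigma_t\to0$ and $q_t\to1/2$. In particular, $q_t\ge1/4$ and $\Gamma_t\le2\sigma_t\sqrt d$ after a finite random time. The regret bound follows from (6), (12) and (13). ∎

*Proof of Corollary 2.* Take $t_0=1$ and $0<\nu'<\nu<\kappa$. The right side of (2) is at most
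$$C'\sqrt T\log^c(eT)\,\delta^{-1/(2\tau\nu')},$$
with $C'$ and $c$ independent of $T$, $\delta$ and the instance. Borel–Cantelli along $T=2^j$ proves the first claim.

If $2\tau\kappa=2\tau-d>1$, choose $\nu'$ with $2\tau\nu'>1$. Integrating over $\delta\in(0,1)$ proves the second claim.

For the third, take $\nu=1/2$. Then $B^2\le CdL_0+4\log(1/\delta)$ and $q^{-1/2}\le Ce^{B^2/\tau}\le C\delta^{-1/2}$. Integrate (2) over $\delta$ again. ∎

## 6. Extensions

**Below the threshold.** An inflation of order $d$ is necessary in Corollary 2.

**Theorem 3.** *Let $d\ge3$ and $\sigma_t^2=\tau<(d-2)/4$, and let the noise be i.i.d. standard Gaussian. There are a fixed arm set and a parameter satisfying Assumptions 1–2, constants $a,c>0$, and a solver satisfying (1), such that*
$$\mathbb P\big(R(T)\ge cT\ \text{ for all }T\ge1\big)\ge\tfrac12 .$$

The solver uses only observed data, and its optimization errors sum to $O(\sqrt T\log T)$. The linear regret is statistical: the error $b_t$ grows so fast that the optimal arm is never played. The proof is in Appendix A.

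**Exceptional parameters.** Below the threshold, and in particular for the Bayesian algorithm, failure is confined to a thin set.

**Theorem 4.** *Let $\sigma_t^2=\tau\ge1$ and let the noise be i.i.d. standard Gaussian. Fix the law of the arm sets and the solver, and let $\bar R_T(\theta)$ be the expected regret when $\theta^\star=\theta$. For $\alpha>0$, the set*
$$\Big\{\|\theta\|\le1:\ \limsup_{T\to\infty}\frac{\log\bar R_T(\theta)}{\log T}\ge\frac12+\alpha\Big\}$$
*has Hausdorff dimension at most $\max(d-4\tau\alpha,0)$.*

The proof is in Appendix B. For linear regret the bound is $d-2\tau$, which reaches zero at the threshold of Theorem 1.

**Bounded perturbations.** The second question of Abeille and Lazaric also has a positive answer when the sampling ellipsoid is taken literally. Let $\beta_t=2+\sqrt{d\log t+2\log(1/\delta)}$, fix $c>0$, and draw $\widetilde\theta_t$ uniformly from
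$$\{\theta:\|\theta-\widehat\theta_t\|_{V_t}\le(1+c)\beta_t\}.$$

By Proposition 1, with probability $1-\delta$ we have $1+b_t\le\beta_t$ for all $t$. On this event, the half-space $H$ in the proof of Lemma 2 has probability at least some $q_0(c,d)>0$. That proof then gives (5) and (7), with $q_0$ in place of $q_t$ and $(2+c)\beta_t$ in place of $\Gamma_t$ and $\zeta_t$.

Thus $K_t$ is polylogarithmic in $t$, and Theorem 2 gives $b_t^2=O(\log\log t)=o(\beta_t^2)$. Consequently $\liminf p_t\ge1/2$ almost surely on this event.

**Optimistic algorithms.** OFUL plays $x_t\in\arg\max_{x\in\mathcal X_t}\big(x^\top\widehat\theta_t+\beta_t\|x\|_{V_t^{-1}}\big)$.

**Theorem 5.** *Let $\beta_t^2=C_2\big(d\log(ed\log(et))+\log(1/\delta)\big)$ for a sufficiently large absolute constant $C_2$. Under Assumptions 1–3, with probability at least $1-\delta$, OFUL satisfies $b_T\le\beta_T-1$ and $R(T)\le C\beta_T^2\sqrt T$ for all $T$.*

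*Proof.* Use Theorem 2 with $\rho=1$, and the second inequality of Proposition 3 for $\varepsilon_s^2$, each at level $\delta/2$.

Suppose $b_s\le\beta_s-1$ for $s<t$. The index of $x_s$ is then at least $J_s(\theta^\star)+\varepsilon_s$ and at most $x_s^\top\theta^\star+2\beta_sw_s$. Hence $\varepsilon_s+r_s\le2\beta_sw_s$, and
$$K_t\le d+16d\beta_t^2\log t+2\log(2/\delta).$$
The right side of (3) is at most $Cd\log(ed\beta_t\log(et))+C\log(1/\delta)$. As in (11), this is at most $(\beta_t-2)^2$ when $C_2$ is large.

This closes the induction and gives $\Lambda_t\le\beta_t^2$. Summing $r_s\le2\beta_sw_s$ over dyadic blocks with (4) proves the regret bound. ∎

For fixed $\delta$, this replaces the usual $d\sqrt T\log T$ by $d\sqrt T\log(d\log T)$, with no restarts and no knowledge of the horizon.

## 7. Discussion

The standard inflation $d\log T$ has two factors of different origin. The logarithm guards against designs that drift far from any fixed geometry. On fixed or i.i.d. arm sets, TS with enough inflation does not produce such designs. The factor $d$ marks the point at which the feedback between estimation error and lack of exploration becomes a contraction.

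**About sensitivity.** Abeille and Lazaric observed numerically, in dimension two, that the variation of $J$ over the sampling ellipsoid decays like $t^{-1/2}$, although the ellipsoid itself shrinks more slowly. Since $tD_t^2\le K_t$, inequality (10) proves this rate for the sensitivity $D_t$, up to logarithms, on every arm set.

**What remains open.** The $\widetilde O(d\sqrt T)$ bound of Corollary 1 is asymptotic. For $\sigma_t^2=\log(et)$, Theorem 1 guarantees a constant probability of optimism once $\log t\ge C(d^2+\log(1/\delta))$. It does not give $d\sqrt T$ regret at horizons polynomial in $d$.

Theorem 3 uses an inexact solver. In that model the critical inflation lies between $(d-2)/4$ and $d/2$, and we have not closed this factor of two. For exact maximization our upper bounds hold, but we do not determine the smallest constant inflation that suffices.

## Appendix A. Proof of Theorem 3

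The solver follows a script that climbs the noise by finite differences, in the manner of Kiefer and Wolfowitz (1952). Least squares then fits a spurious concave peak, which hides the optimal arm. The accumulation of bias over scales goes back to Lai and Wei (1982). Our task is to keep it compatible with (1) on a single arm set. Constants in this appendix may depend on the construction.

**The instance.** Let $k=d-2$. Since $\tau<k/4$, we can fix $\lambda\in(0,1)$ close enough to one that
$$\chi:=\Big(\frac{8\tau\log(1/\lambda)}{k(1-\lambda^2)}\Big)^{1/2}<1 .$$
Put $\mu=1/18$, $\beta=(1-\lambda^2)/\mu$ and $\gamma=\mu(1-\chi)/2$.

In $\mathbb R\times\mathbb R^k\times\mathbb R$, let $\theta^\star=(1,0,0)$. The arm set consists of
$$x^\circ=\tfrac13(1+\gamma,0,1)\quad\text{and}\quad x(g,v)=\tfrac13\Big[(1-\|v\|^2)\big(1,g,\tfrac12\|g\|^2\big)+(0,v,g^\top v)\Big]$$
for $\|g\|,\|v\|\le1$. It is compact and lies in the unit ball. Every arm $x(g,v)$ has gap at least $\gamma/3$.

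To a parameter $\theta=\theta^\star+3(\alpha,u,z)$ associate the quadratic $f(g)=\alpha+g^\top u+z\|g\|^2/2$. Then
$$x(g,v)^\top\theta=(1-\|v\|^2)\big(\tfrac13+f(g)\big)+v^\top\nabla f(g),\qquad x^{\circ\top}\theta=(1+\gamma)\big(\tfrac13+f(0)\big)+z. \tag{14}$$

**The script.** For stages $j=j_0,j_0+1,\dots$, set
$$h_j=\lambda^j,\qquad m_j=\lceil\lambda^{-4j}/j\rceil,\qquad N_j=2km_j,\qquad v_j=\frac1{h_j\sqrt{2m_j}} .$$
Stage $j$ cycles $m_j$ times through the $2k$ arms $x(g_j,\pm v_je_i)$. Let the $i$-th coordinate of $Z_j\in\mathbb R^k$ be the total reward of the $+$ arm minus that of the $-$ arm, divided by $\sqrt{2m_j}$. The centers are
$$g_{j_0}=0,\qquad g_{j+1}=g_j+\beta h_jZ_j .$$

Paired arms have equal means, so the $Z_j$ are independent standard Gaussian vectors. Let $Z_j'$ be the total noise of stage $j$ divided by $\sqrt{N_j}$. Fix $j_0$ so large that all $v_j\le1/2$ and the event $E=\{\sup_j\|g_j\|\le1\}$ has probability at least $3/4$.

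Suppose for now that the script is followed forever, and generate $\widetilde\theta_t$ from the resulting data. We claim that, almost surely on $E$,
$$J(\widetilde\theta_t)-x_t^\top\widetilde\theta_t=O(\log t/\sqrt t). \tag{15}$$

The theorem follows from this claim. Choose $a$ so large that, with probability at least $1/2$, $E$ occurs and the scripted arm satisfies (1) at every step. The solver follows the script as long as its arm is available and satisfies (1). From the first failure onward it maximizes exactly. With probability at least $1/2$ it never leaves the script, and then $R(T)\ge\gamma T/3$ for all $T$.

**Least squares along the script.** Let $t$ lie in stage $n$. Then $t\asymp N_n$, so
$$\log t\sim4n\log(1/\lambda),\qquad h_n^2=O(t^{-1/2}),\qquad v_n^2=O\big(\sqrt{(\log t)/t}\big).$$
Up to an additive constant, a completed stage $j<n$ contributes
$$\big\|\nabla f(g_j)/h_j-Z_j\big\|^2+\big((1-v_j^2)\sqrt{N_j}\,f(g_j)-Z_j'\big)^2 \tag{16}$$
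to the least-squares objective.

Use the coordinates $A=\sqrt{N_n}f(g_n)$, $U=\nabla f(g_n)/h_n$ and $z$. Put
$$S_j=\frac{g_n-g_j}{h_j}=\beta\sum_{l=j}^{n-1}\lambda^{l-j}Z_l .$$
Taylor's formula gives
$$\nabla f(g_j)/h_j=\lambda^{n-j}U-zS_j,$$
$$\sqrt{N_j}\,f(g_j)=\sqrt{N_j/N_n}\,A+\sqrt{N_j}\,h_j^2\Big(\tfrac z2\|S_j\|^2-\lambda^{n-j}S_j^\top U\Big).$$
Here $\sqrt{N_j}\,h_j^2=O(j^{-1/2})$ and $\sqrt{N_j/N_n}=O(\lambda^{n-j})$. Almost surely, $Z_j$, $Z_j'$ and $S_j$ are $O(\sqrt{\log n})$, uniformly in $j<n$.

Write the full objective as $\psi^\top W\psi-2c^\top\psi$ plus a constant, where $\psi=(A,U,z)$. Let the index $1$ denote the block $(A,U)$. The following statements hold almost surely.

- *The regularizer.* It contributes $O(1)$ to every entry of $W$ and $c$.
- *The unfinished stage.* It does not involve $z$. It adds a positive semidefinite matrix to $W_{11}$, and normalized Gaussian partial sums to $c_1$. These sums are $O(\sqrt{\log n})$ throughout the stage, by the maximal inequality and Borel–Cantelli.
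- *The block $(A,U)$.* Stage $n-1$ alone makes the smallest eigenvalue of $W_{11}$ bounded away from zero for large $n$. The coefficients of $A$ and $U$ decay geometrically in $n-j$, so $W_{1z}$ and $c_1$ are $O(\log^2n)$.
- *The coordinate $z$.* The second squares in (16) contribute $O(\sqrt n\log^3n)$ to $W_{zz}$ and $c_z$. The first squares give
$$W_{zz}=\sum_{j<n}\|S_j\|^2+o(n)=\frac{k\beta^2n}{1-\lambda^2}+o(n),\qquad c_z=-\sum_{j<n}S_j^\top Z_j+o(n)=-k\beta n+o(n).$$

The last line follows from the ergodic theorem for the stationary sequence $\beta\sum_{l\ge j}\lambda^{l-j}Z_l$, which differs from $S_j$ by $O(\lambda^{n-j}\sqrt{\log n})$.

**The samples.** Given the past, $\widetilde\theta_t$ has law $\mathcal N(W^{-1}c,\tau W^{-1})$ in these coordinates. By block inversion, its $z$-coordinate has mean $-\mu+o(1)$ and variance
$$(1+o(1))\frac{\tau\mu^2}{k(1-\lambda^2)\,n}.$$
Its other coordinates have means $O(\log^2n)$ and bounded variances.

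By Borel–Cantelli, each standardized coordinate is at most $\sqrt{(2+o(1))\log t}$ in absolute value. Hence the sampled $z$ satisfies $|z+\mu|\le\mu\chi+o(1)$. For all large $t$, the sampled quadratic $f$ therefore satisfies
$$-2\mu\le z\le-\gamma,\qquad f(g_n)=o(1),\qquad \|\nabla f(g_n)\|^2=O(\log t/\sqrt t).$$
Its maximum over $\mathbb R^k$ is
$$f_{\max}=f(g_n)+\frac{\|\nabla f(g_n)\|^2}{2|z|}=o(1).$$

On $E$, for $\|g\|\le1$ and large $t$, we have $\frac13+f(g)\ge\frac13-4\mu-o(1)\ge|z|/2$. Thus (14) gives
$$x(g,v)^\top\widetilde\theta_t\le\tfrac13+f(g)+v^\top\nabla f(g)+\tfrac z2\|v\|^2=\tfrac13+f(g+v)\le\tfrac13+f_{\max},$$
$$x^{\circ\top}\widetilde\theta_t\le(1+\gamma)\big(\tfrac13+f_{\max}\big)-\gamma\le\tfrac13+f_{\max}.$$
Again by (14), the scripted arm has value at least $\frac13+f_{\max}-O\big(v_n^2+\|\nabla f(g_n)\|^2\big)$. This proves (15). ∎

## Appendix B. Proof of Theorem 4

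Fix $\epsilon\in(0,1)$. Constants may depend on $d,\tau,a,\epsilon$, and integrals are over the unit ball. We write $\mathbb E^\theta$ for expectation when $\theta^\star=\theta$.

**A moment bound.** Put $Y_t=\Gamma_t^2/q_t$. Then
$$1\le Y_t\le C\exp\frac{(1+\epsilon)b_t^2}{2\tau}.$$
Use (6) when $Y_t\le T$, and $r_t\le2$ otherwise. The expected number of steps with $Y_t>T$ is at most both $T$ and $T^{-1}\sum_t\mathbb E^\theta\min(Y_t,T)$, hence at most their geometric mean. Cauchy–Schwarz and Proposition 2 give
$$\bar R_T(\the
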